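# A Critical Ergodicity Coefficient for Recursive Kernel Approximation in the Integrated Transportation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Ruszczyński approximate a Markov system by choosing, stage after stage, a kernel with $M$ target points that is closest to the true kernel in the integrated transportation distance of order $p$. We ask whether a fixed $M$ keeps the error small over an unbounded horizon when the true kernel is a Wasserstein contraction. We treat time-homogeneous kernels on a finite-dimensional space with a strictly convex norm, with each stage solved exactly, and identify a critical contraction coefficient $L_p^*$. Below it, the error of the marginals tends to zero uniformly in time as $M\to\infty$. For every $L\in(L_p^*,1)$, there is one system with coefficient at most $L$ whose error is unbounded for all $M\ge2$. The critical value equals $1$ exactly when $p=2$ and the norm is Euclidean. It equals $3/4$ for $p=1$ and a Euclidean norm, and it tends to $1/2$ as $p\to\infty$. Moving the selected points to the barycenters of their cells restores uniform convergence for all contractions. Finally, for $p=1$ we give a contractive random affine recursion in the plane on which the error grows exponentially for every $M\ge2$.

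## 1 Introduction

Let $\mathcal X=\mathbb R^d$ carry a strictly convex norm $|\cdot|$, and let $p\in[1,\infty)$. The object of our study is the Markov system

$$X_{t+1}\sim Q(X_t),\qquad t=0,1,\dots,\qquad X_0=x_0,$$

where the kernel $Q$ takes values in the Wasserstein space $(\mathcal P_p(\mathcal X),W_p)$. Its marginals satisfy $\lambda_{t+1}=\lambda_t\circ Q:=\int Q(x)\,\lambda_t(dx)$. The *ergodicity coefficient* $L_Q$ is the smallest constant such that

$$W_p(Q(x),Q(x'))\le L_Q|x-x'|\qquad\text{for all }x,x'\in\mathcal X.$$

If $L_Q<1$, the marginals converge geometrically to an invariant distribution.

To evaluate dynamic risk measures and stopping problems, Lin and Ruszczyński [7, 8] replace such a system by a finite one. Their criterion is the integrated transportation distance

$$\mathcal W_p^\lambda(Q,\widetilde Q)=\Big(\int W_p\big(Q(x),\widetilde Q(x)\big)^p\,\lambda(dx)\Big)^{1/p}.$$

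With a budget of $M$ points per stage, their method starts from $\widetilde\lambda_0=\delta_{x_0}$ and sets

$$\widetilde Q_t\in\operatorname*{argmin}\Big\{\mathcal W_p^{\widetilde\lambda_t}(Q,\widetilde Q):\ \#\operatorname{supp}(\widetilde\lambda_t\circ\widetilde Q)\le M\Big\},\qquad \widetilde\lambda_{t+1}=\widetilde\lambda_t\circ\widetilde Q_t. \tag{1}$$

Minimizers need not be unique, and we call any sequence satisfying (1) a *run*. The error estimates of [7], both for risk values and for marginals, are linear in the numbers $\varDelta_t=\mathcal W_p^{\widetilde\lambda_t}(Q,\widetilde Q_t)$. In particular, if $L_Q<1$, then

$$\sup_t W_p(\widetilde\lambda_t,\lambda_t)\le\frac{\sup_t\varDelta_t}{1-L_Q}. \tag{2}$$

This is an a posteriori estimate, because $\varDelta_t$ is computed under a marginal that the method has produced itself. Yet a main attraction of the method is that the number of points per stage need not grow. This leads to the following question.

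*If $Q$ is a contraction, does a large fixed budget $M$ make the method accurate at all times?*

We show that the answer is positive for all contractions if and only if $p=2$ and the norm is Euclidean, that is, induced by an inner product. In every other case, we determine how strong the contraction must be. For a Euclidean norm and $p=1$, the order used in [7] for stopping problems and the Average Value at Risk, the threshold is $3/4$.

After the preliminaries, §3 defines the critical coefficient $L_p^*$ and evaluates it. In §4 we prove uniform convergence for $L_Q<L_p^*$, with the rate $M^{-1/d}$ under an additional moment condition. There we also give a modification of the method that works for all $L_Q<1$. In §5 we prove that $L_p^*$ cannot be replaced by a larger number. In §6 we exhibit exponential divergence, for $p=1$, on an affine recursion with i.i.d. coefficients. Our negative results concern exact minimization in (1) and specially constructed kernels with finitely supported values. The boundary case $L_Q=L_p^*$ is left open.

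Approximation of processes by trees and lattices in transportation metrics is well developed; see [6, 11] and the references in [7]. The work closest to ours is the recursive marginal quantization of Pagès and Sagna [9, 10], which amounts to (1) for $p=2$ and the Euclidean norm. An optimal quadratic quantization is a conditional expectation, so by Jensen's inequality it cannot increase moments. This gives the a priori estimate [10, Prop. 2.2], which is uniform in time when both the Lipschitz constant and the growth constant of a higher moment are less than one. We follow the same strategy in §4, but need a sharp substitute for Jensen's inequality.

For general $p$, Figueiredo et al. [2] obtain infinite-horizon bounds for contractive dynamics, choosing the points to meet a prescribed tolerance. Repeated $k$-median compression has also been analyzed for data streams, where the guarantee of Guha et al. [4] loses a constant factor at each level. An argument of that kind covers $L_Q<1/2$ in our problem (see §2.2). We are not aware of an earlier sharp threshold, or of a contraction on which the method diverges for all budgets $M\ge2$.

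## 2 Preliminaries

We first relate (1) to optimal quantization, and then record what the triangle inequality gives. We write $\|\cdot\|_p$ for the $\mathcal L_p$ norm of a random vector, and $\|\mu\|_p$ for that of a random vector with law $\mu$.

### 2.1 Optimal quantization

For $\mu\in\mathcal P_p(\mathcal X)$, the *cost* of a finite set $\Gamma$ is $\int d(x,\Gamma)^p\,\mu(dx)$, where $d(x,\Gamma)$ is the distance from $x$ to $\Gamma$. Let $q_M(\mu)^p$ be the least cost of a set with at most $M$ points. The minimum is attained, and $q_M(\mu)$ is also the $W_p$-distance from $\mu$ to the measures with at most $M$ atoms [3, 5]. Pierce's lemma (see [10, Lem. 2.3]) states that for $s>p$,

$$q_M(\mu)\le C\,\|\mu\|_s\,M^{-1/d}, \tag{3}$$

where $C$ depends only on $p$, $s$ and $\mathcal X$.

Throughout, we put $\mu_t=\widetilde\lambda_t\circ Q$.

**Lemma 2.1.** *Problem (1) has a solution, and every solution satisfies $\varDelta_t=W_p(\mu_t,\widetilde\lambda_{t+1})=q_M(\mu_t)$.*

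*Proof.* For every feasible $\widetilde Q$, mixing optimal couplings gives

$$\mathcal W_p^{\widetilde\lambda_t}(Q,\widetilde Q)\ge W_p(\mu_t,\widetilde\lambda_t\circ\widetilde Q)\ge q_M(\mu_t).$$

Equality holds when $\widetilde Q(x)$ is the image of $Q(x)$ under a nearest-point map onto an optimal set for $\mu_t$. ∎

We call $(X,\widehat X)$ an *optimal pair* for $\mu$ if $X\sim\mu$, the law of $\widehat X$ has at most $M$ support points, and $\|X-\widehat X\|_p=q_M(\mu)$. These support points are the *centers*. They form an optimal set $\Gamma$, and $\widehat X$ is almost surely a center nearest to $X$. By Lemma 2.1, $\widetilde\lambda_{t+1}$ is the law of $\widehat X$ in an optimal pair for $\mu_t$.

A set with positive cost can always be improved by adding a point. This has two consequences.

- **(F1)** Either $\#\Gamma=M$ or $\Gamma=\operatorname{supp}\mu$.
- **(F2)** If $\mu$ is finitely supported, every center is the unique nearest center of some atom.

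For (F2), observe that any other center could be removed at no cost. This forces $q_M(\mu)=0$ and $\Gamma=\operatorname{supp}\mu$, in which case the claim is evident.

### 2.2 Propagation of errors

The map $\lambda\mapsto\lambda\circ Q$ is $L_Q$-Lipschitz for $W_p$ [7, Lem. 4.6]. Hence $e_t=W_p(\widetilde\lambda_t,\lambda_t)$ satisfies $e_{t+1}\le L_Qe_t+\varDelta_t$, which gives (2). By Lemma 2.1 we also have $\varDelta_t\le q_M(\lambda_{t+1})+L_Qe_t$, and therefore

$$e_{t+1}\le2L_Q\,e_t+q_M(\lambda_{t+1}).$$

For a contraction, the sequence $(\lambda_t)$ converges in $\mathcal P_p(\mathcal X)$, so $\sup_tq_M(\lambda_t)\to0$. This answers our question when $L_Q<1/2$.

## 3 The Critical Ergodicity Coefficient

The threshold comes from a problem with two centers, one fixed at the origin and the other free.

**Definition 3.1.** A random vector $U\in\mathcal L_p$ and a point $z\in\mathcal X$ form an *admissible pair* if

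$$\mathbb E|U-z|^p\le\mathbb E\min\big(|U|,|U-y|\big)^p\qquad\text{for all }y\in\mathcal X. \tag{4}$$

The *critical ergodicity coefficient* of order $p$ is

$$L_p^*=\inf\big\{\|U\|_p:\ (U,z)\text{ is admissible},\ |z|=1\big\}.$$

Taking $y=z$ in (4) shows that $|U-z|\le|U|$ almost surely. Admissibility thus means that $z$ is a best position of the free center and that all the mass may be assigned to it. By homogeneity, every admissible pair satisfies

$$|z|\le\kappa\|U\|_p,\qquad\text{where }\kappa=1/L_p^*. \tag{5}$$

For example, let $p=1$, and let $U$ equal $z/2$ or $z$ with equal probabilities. Replacing $U$ by its median $z$ multiplies the first moment by $4/3$. We shall see that such an inflation can recur at stage after stage, however large the budget.

**Theorem 3.2.** *The critical coefficient has the following properties.*

1. *$1/2\le L_p^*\le1$.*
2. *$L_p^*=1$ if and only if $p=2$ and the norm is Euclidean.*
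3. *If the norm is Euclidean, then $L_1^*=3/4$ in every dimension.*
4. *$\lim_{p\to\infty}L_p^*=1/2$.*

We defer the proof to Appendix A.

## 4 Uniform Convergence Below the Critical Coefficient

The next lemma extends (5) to quantizers with many centers. It plays the role of Jensen's inequality.

**Lemma 4.1.** *There are numbers $\omega_M\to0$, depending only on $p$ and $\mathcal X$, with the following property. Let $(X,\widehat X)$ be an optimal pair with budget $M$, and put $\xi=(\mathbb E[|X|^p\mid\widehat X])^{1/p}$. Then*

$$|\widehat X|\le\kappa\xi+6\|X\|_p, \tag{6}$$

*and there is a random variable $\zeta\ge0$ such that*

$$|\widehat X|\le\kappa\xi+\zeta,\qquad\|\zeta\|_p\le\omega_M\|X\|_p. \tag{7}$$

*Proof.* We may assume $\|X\|_p=1$. Then $\|X-\widehat X\|_p\le1$ and $\|\widehat X\|_p\le2$, so some center $y_0$ has $|y_0|\le2$.

Let $z$ be another center. Replace it by an arbitrary point $y_0+y$, and on the event $\{\widehat X=z\}$ send $X$ to the nearer of $y_0$ and $y_0+y$. The cost cannot decrease. Thus $X-y_0$, conditioned on $\{\widehat X=z\}$, forms an admissible pair with $z-y_0$. By (5), we have $|z-y_0|\le\kappa(\xi+|y_0|)$ on this event. Since $\kappa\le2$, this proves (6), which is trivial on $\{\widehat X=y_0\}$.

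Now fix $K\ge1$, and let $S$ be a $1/K$-net of the ball $\{|x|\le K\}$, with $n$ points. We claim that for $M>n$,

$$\mathbb E\big[|X-\widehat X|^p;\ |X|\le K\big]\le K^{-p}+\frac{3^pn}{M-1}. \tag{8}$$

By (F1), we may assume that there are $M$ centers. The numbers $\mathbb E[|X-y_0|^p;\widehat X=z]$ add up to at most $3^p$. We can therefore select $n$ centers other than $y_0$ whose numbers add up to at most $3^pn/(M-1)$. Replace these centers by $S$.

If $|X|\le K$, send $X$ to the nearest point of $S$. Otherwise, send it to $\widehat X$ if this center was retained, and to $y_0$ if it was not. The new cost is at most the right-hand side of (8) plus $\mathbb E[|X-\widehat X|^p;|X|>K]$. Optimality gives (8).

Put $D=|X-\widehat X|\,\mathbf 1_{\{|X|\le K\}}$. On $\{|\widehat X|\le K\}$ we have $|\widehat X|\le|X|+D$. Apply the conditional Minkowski inequality on this event and (6) on its complement. This gives the first part of (7) with

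$$\zeta=(\mathbb E[D^p\mid\widehat X])^{1/p}+6\cdot\mathbf 1_{\{|\widehat X|>K\}}.$$

By (8) and Markov's inequality,

$$\|\zeta\|_p\le\Big(K^{-p}+\frac{3^pn}{M-1}\Big)^{1/p}+\frac{12}K.$$

Letting $M\to\infty$ and then $K\to\infty$ completes the proof. ∎

**Theorem 4.2.** *Suppose $L_Q<L_p^*$. Then for every $x_0$,*

$$\lim_{M\to\infty}\ \sup_{\text{runs}}\ \sup_{t\ge0}\ \big[\varDelta_t+W_p(\widetilde\lambda_t,\lambda_t)\big]=0. \tag{9}$$

*If, in addition, there are $r>p$ and $C<\infty$ such that*

$$\|Q(x)\|_r\le C(1+|x|)\qquad\text{for all }x, \tag{10}$$

*then the supremum in (9) is $O(M^{-1/d})$ as $M\to\infty$.*

Condition (10) says that $Q$ belongs to the kernel space of order $r$ introduced in [7]. Its constant need not be small.

*Proof.* Write $L=L_Q$, so that $\kappa L<1$. By (2), it suffices to bound $\varDelta_t$.

*Moments.* We have $\|Q(x)\|_p\le L|x|+\|Q(0)\|_p$. Together with (7), this gives

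$$\|\mu_t\|_p\le L\|\widetilde\lambda_t\|_p+\|Q(0)\|_p,\qquad\|\widetilde\lambda_{t+1}\|_p\le(\kappa+\omega_M)\|\mu_t\|_p.$$

For all sufficiently large $M$, these moments are therefore bounded by a constant $C_0$ independent of $M$, $t$ and the run.

*Tails.* Put $\psi_R(\mu)=\big(\int(|x|-R)_+^p\,\mu(dx)\big)^{1/p}$. This is the $W_p$-distance from $\mu$ to the measures supported in the ball of radius $R$. Comparing $\widetilde\lambda_t$ with its radial projection onto that ball, we obtain

$$\psi_{R'}(\mu_t)\le L\,\psi_R(\widetilde\lambda_t)+\epsilon(R,R'),\qquad\epsilon(R,R')=\sup_{|x|\le R}\psi_{R'}(Q(x)). \tag{11}$$

For fixed $R$, Dini's theorem gives $\epsilon(R,R')\to0$ as $R'\to\infty$.

In the notation of Lemma 4.1, the conditional Minkowski inequality gives $\|(\xi-R')_+\|_p\le\|(|X|-R')_+\|_p$. Hence (7) implies

$$\psi_{\kappa R'}(\widetilde\lambda_{t+1})\le\kappa\,\psi_{R'}(\mu_t)+\omega_MC_0. \tag{12}$$

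Define

$$h(R)=\limsup_{M\to\infty}\ \sup_{\text{runs}}\ \sup_t\ \psi_R(\widetilde\lambda_t).$$

This function is nonincreasing and bounded by $C_0$. For $R'\ge|x_0|$, inequalities (11) and (12) yield

$$h(\kappa R')\le\kappa L\,h(R)+\kappa\,\epsilon(R,R').$$

Let $R'\to\infty$ and then $R\to\infty$. We obtain $h(\infty)\le\kappa L\,h(\infty)$, and thus $h(\infty)=0$.

Covering the ball of radius $R'$ by a grid gives $\varDelta_t=q_M(\mu_t)\le\psi_{R'}(\mu_t)+O(R'M^{-1/d})$. By (11),

$$\limsup_{M\to\infty}\ \sup_{\text{runs}}\ \sup_t\varDelta_t\le L\,h(R)+\epsilon(R,R').$$

The same two limits now prove (9).

*Rate.* Assume (10), and let $1/s=(1-\alpha)/p+\alpha/r$ with $\alpha\in(0,1)$. By Hölder's inequality and the arithmetic–geometric mean inequality,

$$\|Q(x)\|_s\le(1-\alpha)\|Q(x)\|_p+\alpha\|Q(x)\|_r\le L'|x|+C',$$

where $\kappa L'<1$ if $\alpha$ is small. Since $\|\xi\|_s\le\|X\|_s$, inequality (6) gives

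$$\|\widetilde\lambda_{t+1}\|_s\le\kappa\big(L'\|\widetilde\lambda_t\|_s+C'\big)+6C_0.$$

Thus $\|\widetilde\lambda_t\|_s$ and $\|\mu_t\|_s$ are uniformly bounded for large $M$. As $s>p$, the rate follows from (3). ∎

The factor $\kappa$ can be removed by a small change in the method. At stage $t$, let $X\sim\mu_t$, and let $P$ be a Borel nearest-point map onto an optimal set for $\mu_t$. Define the map $\overline P$ by $\overline P(X)=\mathbb E[X\mid P(X)]$, and let $\widetilde Q_t(x)$ be the image of $Q(x)$ under $\overline P$. We call this the *barycentric method*. It keeps the cells and their probabilities, and moves each center to the mean of its cell.

**Corollary 4.3.** *For the barycentric method, Theorem 4.2 holds with $L_Q<L_p^*$ replaced by $L_Q<1$.*

*Proof.* Since $\overline P(X)-P(X)=\mathbb E[X-P(X)\mid P(X)]$, we have

$$\varDelta_t\le\|X-\overline P(X)\|_p\le2q_M(\mu_t).$$

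By Jensen's inequality, $|\overline P(X)|\le(\mathbb E[|X|^p\mid P(X)])^{1/p}$. The preceding proof therefore applies with $\kappa=1$ and $\zeta=0$. ∎

## 5 Divergence Above the Critical Coefficient

We now show that the loss allowed by (5) does occur. The idea is to place $M-1$ copies of a nearly extremal pair at widely separated scales, so that each contributes equally to the $p$th moment. An optimal quantizer then spends one center on the origin and one on each copy, and so inflates all the copies at once.

**Theorem 5.1.** *Let $L_p^*<L<1$. There are a kernel $Q$ with $L_Q\le L$ and a point $x_0$ such that $\|\lambda_t\|_p\le L^t|x_0|$ for all $t$, while for every $M\ge2$ and every run,*

$$\limsup_{t\to\infty}W_p(\widetilde\lambda_t,\lambda_t)=\infty.$$

The proof uses three lemmas. The first makes an admissible pair robust, by charging a price $\theta$ per center, as in facility location.

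**Lemma 5.2.** *Let $L>L_p^*$. There are a unit vector $z$, a finitely valued $U$ with $\|U\|_p<L$, and numbers $\theta,\varepsilon>0$, such that $|U-z|<|U|-\varepsilon$ and $G=\{z\}$ is the unique minimizer of*

$$H_\varepsilon(G)=\mathbb E\min\big(|U|-\varepsilon,\ d(U,G)\big)^p+\theta\,\#G$$

*over all finite sets $G\subset\mathcal X$, including the empty set.*

*Proof.* Start with an admissible pair with $|z|=1$ and $\|U\|_p<L$. Each modification below can be made small enough to preserve the last inequality.

*Removing ties.* For $s\in(0,1)$, put $U_s=z+s(U-z)$. Then

$$|U_s|\ge|U|-(1-s)|U-z|\ge s|U|\ge s|U-z|=|U_s-z|. \tag{13}$$

Moreover, $|U_s-y|=s|U-y'|$ with $y'=z+(y-z)/s$. Hence $(U_s,z)$ is admissible.

Suppose that equality holds throughout (13). Then $|U|=|U-z|$, and the triangle inequality for $U=U_s+(1-s)(U-z)$ is an equality. By strict convexity, $U$ is a positive multiple of $U-z$. This forces $U=U-z$, which is impossible. So we may assume $|U-z|<|U|$ almost surely.

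*Reduction to finitely many values.* Replace $U$ by $z$ with a small probability $\eta>0$. The pair remains admissible, and the function $F(y)=\mathbb E\min(|U|,|U-y|)^p$ now satisfies

$$F(y)\ge F(z)+\eta\min(1,|y-z|)^p. \tag{14}$$

Take finitely valued $U_n\to U$ in $\mathcal L_p$, with corresponding functions $F_n$. Then $F_n^{1/p}\to F^{1/p}$ uniformly. Each $F_n$ is continuous and constant outside a ball, so it has a minimizer $z_n$. By (14), $z_n\to z$. Consequently, the events $E_n=\{|U_n-z_n|<|U_n|\}$ have probabilities tending to one.

For every $y$,

$$\mathbb E[|U_n-z_n|^p;E_n]+\mathbb E[|U_n|^p;E_n^c]=F_n(z_n)\le\mathbb E[\min(|U_n|,|U_n-y|)^p;E_n]+\mathbb E[|U_n|^p;E_n^c].$$

Thus $U_n$, conditioned on $E_n$, forms an admissible pair with $z_n$. Taking $n$ large and dividing by $|z_n|$, we obtain a finitely valued admissible pair, which we denote $(U',z)$. It satisfies $|z|=1$, $\|U'\|_p<L$ and $|U'-z|<|U'|$.

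*Choice of the price.* Let $\sigma=\mathbb E|U'|^p-\mathbb E|U'-z|^p$. Bounding a maximum by a sum and using (4), we get

$$\mathbb E|U'|^p-\mathbb E\min(|U'|,d(U',G))^p\le\sum_{y\in G}\mathbb E\big(|U'|^p-|U'-y|^p\big)_+\le\sigma\,\#G.$$

Let $U$ equal $z$ with a small probability $\eta$, and $U'$ otherwise. Put $\theta=(1-\eta)\sigma+\eta/2$. Then

$$H_0(\emptyset)-H_0(G)\le\eta\,(1-\#G/2),\qquad H_0(\emptyset)-H_0(\{z\})=\eta/2.$$

Hence $H_0(G)\ge H_0(\{z\})+\eta/2$ whenever $\#G\ne1$. For singletons we have (14).

Finally, $H_\varepsilon-H_0=O(\varepsilon)$ uniformly in $G$. For small $\varepsilon$, this difference vanishes on all singletons in a fixed neighborhood of $z$, because $U$ is finitely valued and $|U-z|<|U|$. Every sufficiently small $\varepsilon$ therefore works. ∎

**Lemma 5.3.** *Suppose $\mu(\{0\})\ge1/2$ and $\int_{\{x\ne0\}}|x|^{p-1}\mu(dx)<1/(2p)$. Then every optimal set for $\mu$ contains a point of norm at most $1$.*

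*Proof.* Let $y_0$ be a point of least norm in the set, and suppose $|y_0|>1$. Moving it to the origin saves at least $|y_0|^p/2$ there. At each $x\ne0$, the cost increases by at most $p|x|^{p-1}|y_0|$. The total increase is less than $|y_0|/2$, which contradicts optimality. ∎

Fix $U$ and $z$ as in Lemma 5.2, and let $R$ be large. We call a random variable $Y\ge0$ an *$N$-ladder* if, for some $c>0$ and $w\in(0,1]$,

$$\mathbb P(Y=cR^k)=wR^{-pk},\qquad k=1,\dots,N,$$

and $Y=0$ otherwise. Note that $\|Y\|_p^p=Nwc^p$.

**Lemma 5.4.** *If $R$ is sufficiently large, the following holds for every $N\ge1$ and every $N$-ladder $Y$ independent of $U$. Among measures with at most $N+1$ atoms, the law of $Yz$ is the only one closest in $W_p$ to the law of $YU$.*

*Proof.* By scaling, assume $c=1$. For large $R$, independently of $N$ and $w$, Lemma 5.3 applies to the law of $YU$. Thus a point $y_0$ of least norm in an optimal set $\Gamma$ has $|y_0|\le1$. Put

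$$G_k=\big\{R^{-k}y:\ y\in\Gamma,\ R^{k-1/2}\le|y|<R^{k+1/2}\big\},\qquad k=1,\dots,N.$$

Since $y_0$ lies in none of these shells, $\sum_k\#G_k\le N$.

Assume also that $R^{-1/2}\le\varepsilon$ and $R^{1/2}\ge2\max|U|$. Then every point outside the $k$th shell is at distance at least $R^k(|U|-\varepsilon)$ from $R^kU$. Since $H_\varepsilon(\{z\})=\mathbb E|U-z|^p+\theta$, the cost of $\Gamma$ is at least

$$Nw\,\mathbb E|U-z|^p+\tfrac12|y_0|^p+w\sum_{k=1}^N\big[H_\varepsilon(G_k)-H_\varepsilon(\{z\})\big]+w\theta\Big(N-\sum_{k=1}^N\#G_k\Big).$$

The cost of $\{0,Rz,\dots,R^Nz\}$ is at most the first term. The other terms are nonnegative, so they vanish, and $\Gamma$ is this set. As $|U-z|<|U|-\varepsilon$, the unique center nearest to $YU$ is $Yz$. ∎

*Proof of Theorem 5.1.* Fix $R$ as in Lemma 5.4. Choose $\gamma>1$ such that $L':=\gamma\|U\|_p<L$, and put $D=(L+L')/(L-L')$.

*The kernel.* We shall select intervals $[a_t,b_t]$ with

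$$a_0=b_0=\max(D,1/L'),\qquad a_{t+1}\ge Db_t, \tag{15}$$

and numbers $S_t\ge1$. The initial point is $x_0=a_0z$.

Put $Q(x)=\delta_0$ for $|x|\le1$. For $|x|\in[a_t,b_t]$, let $Q(x)$ be the law of $\chi_tV_t(x)$. Here $\chi_t$ is independent of $V_t(x)$, equals $S_t$ with probability $S_t^{-p}$, and is zero otherwise. In particular, $\|\chi_t\|_p=1$. Each stage has one of two types.

- At a *growth stage*, $V_t(x)=\gamma|x|U$.
- At a *restart of size $N$*, $V_t(x)=Yz$, where $Y$ is the $N$-ladder with $w=1$ and $c=N^{-1/p}$.

On each interval, $Q$ is an $L'$-Lipschitz function of $|x|$, and $\|Q(x)\|_p\le L'|x|$. The values of $Q$ at the two ends of a gap are therefore at distance at most

$$L'(b_t+a_{t+1})\le L(a_{t+1}-b_t).$$

The same holds for the gap $[1,a_0]$. We fill each gap with a constant-speed $W_p$-geodesic, obtained by linear interpolation of an optimal coupling. Since $a_t\to\infty$, this defines a kernel on $\mathcal X$ with $L_Q\le L$. As $Q(0)=\delta_0$, we have $\|\lambda_t\|_p\le L^t|x_0|$.

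*Choice of the scales.* We maintain the following property, with numbers $\pi_t>0$ independent of $M\ge2$ and of the run.

> **(H$_t$)** All atoms of $\widetilde\lambda_t$ have norms in $[a_t,b_t]$, except possibly one atom of norm at most $1$. There is at least one atom of the first kind, and each such atom has mass at least $\pi_t$.

Property (H$_0$) holds. Suppose (H$_t$) holds and the type of stage $t$ has been chosen. Write $S=S_t$. Then $\mu_t$ has nonzero atoms, and their total mass is at most $S^{-p}$. Their individual masses are at least $c_1S^{-p}$, and their norms lie in $[c_1S,c_2S]$. Here $c_1,c_2>0$ do not depend on $S$, $M$ or the run.

For large $S$, Lemma 5.3 shows that a center $y_0$ of least norm satisfies $|y_0|\le1$. By (F1), there is at least one other center. By (F2), each other center $y$ is the unique nearest center of some atom $x$, and $x\neq0$. Hence $y$ receives mass at least $c_1S^{-p}$, and $|y|\le2c_2S+1$.

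Suppose that $|y|<c_1S/2$. Moving $y$ to $x$ saves at least $c_1(c_1/2)^p$ at $x$. Sending the other nonzero atoms served by $y$ to $y_0$ adds at most

$$S^{-p}\,p\,(c_2S+1)^{p-1}(|y|+1)=O\big((|y|+1)/S\big).$$

Optimality therefore gives $|y|\ge c_3S$ in all cases, for large $S$ and some $c_3>0$ independent of $S$, $M$ and the run.

Choose $S_t$ large enough for these conclusions and for $c_3S_t\ge Db_t$. Then (15) and (H$_{t+1}$) hold with

$$a_{t+1}=c_3S_t,\qquad b_{t+1}=2c_2S_t+1,\qquad\pi_{t+1}=c_1S_t^{-p}.$$

*Choice of the types.* Let $N_1,N_2,\dots$ be a sequence in which every positive integer occurs infinitely often. We divide time into consecutive blocks. The $j$th block begins, at some time $t$, with a restart of size $N_j$. It continues with $n_j$ growth stages, where $\gamma^{n_j}\pi_t^{1/p}\ge j$.

Consider any run with budget $M$ and a block with $N_j=M-1$. At the restart, $\mu_t$ is the law of $Yz$ for an $N_j$-ladder $Y$ with $\|Y\|_p\ge\pi_t^{1/p}$. It has $M$ atoms, so $\widetilde\lambda_{t+1}=\mu_t$.

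Suppose that at a growth stage $s$ the measure $\widetilde\lambda_s$ is the law of $Yz$ for an $N_j$-ladder $Y$. The origin is one of its atoms, so by (H$_s$) all its other atoms have norms in $[a_s,b_s]$. Thus $\mu_s$ is the law of $Y'U$, where $Y'=\gamma\chi_sY$ is again an $N_j$-ladder. By Lemma 5.4, $\widetilde\lambda_{s+1}$ is the law of $Y'z$, and so

$$\|\widetilde\lambda_{s+1}\|_p=\gamma\,\|\widetilde\lambda_s\|_p.$$

At the end of the block, this norm is at least $j$. There are infinitely many such blocks, and the norms of the true marginals are bounded. The theorem follows. ∎

Theorems 3.2, 4.2 and 5.1 together answer the question of the introduction.

**Corollary 5.5.** *On a finite-dimensional space with a strictly convex norm, method (1) satisfies (9) for every kernel with $L_Q<1$ and every initial point if and only if $p=2$ and the norm is Euclidean.*

## 6 Illustration: A Random Affine Recursion

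The kernel of Theorem 5.1 treats the budgets one at a time, and we did not require it to satisfy (10). We now show that the method can also fail on an affine recursion with finitely valued i.i.d. coefficients. In this example, the method builds the unstable configuration by itself.

Let $p=1$, and let $\mathcal X$ be the Euclidean plane. Put

$$z=\big(\tfrac45,\tfrac35\big),\qquad u=\big(\tfrac45,0\big),\qquad g=\sqrt{125/107}.$$

Let $U$ equal $z$ with probability $3/5$ and $u$ with probability $2/5$. Let $\ell$ be the random linear form equal to $\frac54x^{(1)}$ with probability $16/25$ and to $\frac53x^{(2)}$ with probability $9/25$. For a large $R$, set $X_0=0$ and

$$X_{t+1}=\begin{cases}R\,\ell_t(X_t)\,U_t&\text{with probability }g/R,\\ R\,U_t&\text{with probability }1/R,\\ 0&\text{otherwise.}\end{cases} \tag{16}$$

Here $\ell_t$ and $U_t$ are copies of $\ell$ and $U$, and all random choices are independent.

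System (16) has the form $X_{t+1}=A_tX_t+B_t$, where the pairs $(A_t,B_t)$ are i.i.d. and take seven values. It satisfies (10) for every $r$. Since

$$\mathbb E|\ell(x)|=\tfrac45|x^{(1)}|+\tfrac35|x^{(2)}|\le|x|,\qquad\mathbb E|U|=\tfrac{23}{25},$$

it is a contraction, with $L_Q\le\frac{23}{25}g=\sqrt{529/535}<1$.

Let $\nu_k$ be the law of $R^kU$. We always have $\ell(z)=1$, while $\ell(u)$ equals $1$ with probability $16/25$ and $0$ otherwise. Hence $\mathbb P(\ell(U)=1)=107/125=g^{-2}$. Away from the origin, $\lambda_t$ is therefore equal to

$$\sum_{k=1}^tg^{1-k}R^{-k}\nu_k.$$

Thus the true marginals have uniformly bounded moments of some order greater than one. They are also very easy to approximate: $\sup_tq_M(\lambda_t)=O(g^{-M/2})$.

**Theorem 6.1.** *For every sufficiently large $R$, there are $c,C>0$ such that, for system (16) with $p=1$, every $M\ge2$ and every run,*

$$W_1(\widetilde\lambda_t,\lambda_t)\ \ge\ \int|x|\,\widetilde\lambda_t(dx)-\int|x|\,\lambda_t(dx)\ \ge\ c\,g^{t-M}-C,\qquad t\ge0.$$

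*Moreover, $\widetilde\lambda_t(\{0\})\to1$ as $t\to\infty$, although $\lambda_t(\{0\})\le1-1/R$ for all $t\ge1$.*

Thus even the expectation of the terminal cost $|x|$ is evaluated with an exponentially growing error, after a number of stages proportional to $M$. For the bounded cost $\min(1,|x|)$, the limiting error is at least $1/R$ for every $M\ge2$.

*Proof.* All implied constants below are absolute.

*Step 1: location of the centers.* Consider a finitely supported probability measure

$$\mu=m_0\delta_0+\sum_{k\ge1}w_kR^{-k}\nu_k,\qquad m_0>1/2. \tag{17}$$

If $w_k>0$, we call $\{R^kz,R^ku\}$ *cluster $k$*, and $w_k$ its *weight*.

Take an optimal pair for $\mu$. The *cell* of a center consists of all atoms for which it is a nearest center, ties included. Each center is a geometric median of its cell. An atom carrying more than half of the mass of a cell is its only median. In particular, the origin is a center.

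Let $y\ne0$ be a center, and let $j$ be the lowest cluster meeting its cell. Then $|y|\le2R^j$. Suppose that higher clusters also meet the cell, and let $W$ be the largest of their weights. Move $y$ to an atom of the cell in the cluster of weight $W$, and send the rest of the cell to the origin. This saves at least $\frac25W(\frac45-\frac2R)$ and adds at most $2w_j+2W/(R-1)$. For large $R$, it follows that

$$w_k=O(w_j)\quad\text{for every cluster }k>j\text{ meeting the cell of }y. \tag{18}$$

The mass of the cell outside cluster $j$ is therefore $O(w_jR^{-j-1})$. Hence the heaviest atom of cluster $j$ in the cell has a majority, and $y$ is that atom.

So all centers are atoms. The two atoms of cluster $k$ are at distance $\frac35R^k$ from each other, and at least $(\frac45-\frac1R)R^k$ from all other atoms. Each cluster is consequently in one of three states.

- It is *resolved* if both its atoms are centers.
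- It is *collapsed* if it has one center. This center is $R^kz$ and receives both atoms.
- It is *lost* if it has no center. Its atoms then go to the origin or to lower clusters.

The respective contributions of cluster $k$ to the cost are $0$, $\frac6{25}w_k$ and $(\frac{23}{25}+O(1/R))w_k$.

Give each cluster a *first slot* of value $\frac{17}{25}w_k$ and a *second slot* of value $\frac6{25}w_k$. A collapsed cluster fills its first slot, and a resolved cluster fills both.

By (18), vacating the last filled slot of a cluster raises the total cost by at most $1+O(1/R)$ times its value. Filling the first vacant slot of another cluster then lowers the cost by at least $1-O(1/R)$ times its value. Since first slots are worth more than second slots of the same cluster, optimality gives

$$\text{value of any filled slot}\ \ge\ (1-O(1/R))\cdot\text{value of any vacant slot}. \tag{19}$$

By (F1), either $M-1$ slots are filled or all slots are.

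*Step 2: evolution of the weights.* By induction, every $\mu_t$ has the form (17). It contains a newborn cluster with index $1$ and weight $1$. If cluster $k$ of $\mu_t$ is not lost, it becomes cluster $k+1$ of $\mu_{t+1}$, with weight

$$gR^k\Big[\widetilde\lambda_{t+1}(\{R^kz\})+\tfrac{16}{25}\widetilde\lambda_{t+1}(\{R^ku\})\Big].$$

Its weight is thus multiplied by $g(1+\delta)$ if it is collapsed, and by $g^{-1}(1+\delta)$ if it is resolved. The term $\delta\ge0$ accounts for mass received from lost clusters. By (18),

$$\delta=O\Big(\sum_{k'>k\ \text{lost at stage }t}R^{k-k'}\Big).$$

The difference between the indices of two clusters does not change with time, and each cluster is lost at most once. The product of the factors $1+\delta$ over the whole life of a cluster is therefore $1+O(1/R)$.

Each cluster of $\mu_t$ hence has weight $g^{t+n}(1+O(1/R))$, where the integer $n$, its *level*, obeys these rules:

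- A cluster born at stage $t$ has level $-t$.
- Collapsing leaves the level unchanged.
- Resolving lowers the level by $2$.

Give the second slot the *score* $n$ and the first slot the score $n+\beta$, where $\beta=\log_g(17/6)\in(13,14)$. Second slots are exactly those with integer scores, and distinct scores differ by at least an absolute positive constant. For large $R$, (19) therefore shows that no vacant slot has a higher score than a filled one. We make no assumption on how ties are broken.

*Step 3: the lowest filled score does not decrease.* Call a cluster and its slots *fresh* if the cluster has been resolved at all earlier stages of its life. A fresh cluster of age $i$ has level $-t-i$ at stage $t$. So fresh clusters have distinct levels, all at most $-t$.

Put $m=M-1$, and let $t_0$ be the first stage with $2(t_0+1)\ge m$. Before $t_0$, all slots are filled. At $t_0$, exactly $m$ slots are filled, all clusters are fresh, and all scores are at least $-2t_0\ge-M$.

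For $t\ge t_0$, let $\theta_t$ be the lowest filled score. Call a filled second slot *expiring* if its score is less than $\theta_t+2$. We prove by induction that $m$ slots are filled, that $\theta_t$ is nondecreasing, and that:

- **(a)** every second slot with score greater than $\theta_t$ is fresh;
- **(b)** the number of expiring slots is at most the number of fresh clusters with levels in $[\theta_t,\theta_t+2)$.

These statements hold at $t_0$. Suppose they hold at $t$. Let $\mathcal S$ be the set of slots at stage $t+1$ consisting of the successors of all filled, non-expiring slots, together with those slots of the newborn cluster whose scores are at least $\theta_t$.

All slots in $\mathcal S$ have scores at least $\theta_t$. For the first slot of a resolved cluster, this uses $\beta>2$. By (a), all second slots in $\mathcal S$ are fresh. Every slot outside $\mathcal S$ has score at most $\theta_t$, with equality possible only for a second slot.

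We claim that $\#\mathcal S\ge m$. By (b), at most two slots expire. If two expire, there are two distinct integers in $[\theta_t,-t]$. Then $-t-1\ge\theta_t$, so both newborn slots belong to $\mathcal S$. If one expires, then $-t\ge\theta_t$, so the newborn first slot belongs to $\mathcal S$. This proves the claim. It follows that $m$ slots are filled at stage $t+1$, that $\theta_{t+1}\ge\theta_t$, and that (a) holds at $t+1$.

It remains to check (b) at $t+1$. If all filled slots belong to $\mathcal S$, all expiring slots are fresh, and we are done. Otherwise, suppose that $i\ge1$ filled slots lie outside $\mathcal S$. They are second slots with score $\theta_{t+1}=\theta_t$, so this score is an integer.

In this case $\mathcal S$ has at least $i$ vacant slots. Their scores must also equal $\theta_t$, so they are second slots, and hence fresh. Count these in place of the $i$ filled slots outside $\mathcal S$. All other expiring slots are fresh themselves, so (b) follows.

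*Step 4: conclusion.* We have shown that $\theta_t\ge-M$ for all $t\ge t_0$. At each such stage, some cluster of level at least $-M-\beta$ is not lost. It contributes at least $\frac{23}{25}g^{t-M-\beta}$ to $\|\widetilde\lambda_{t+1}\|_1$. Since $\|\lambda_t\|_1$ is bounded and $t_0\le M$, the stated inequality holds for all $t$, with suitable $c$ and $C$.

For $t>M+\beta$, both slots of the newborn cluster have scores below $\theta_t$, so it is lost at once. The indices of all surviving clusters therefore tend to infinity. The mass of cluster $k$ is $O((g/R)^k)$, and hence $\widetilde\lambda_t(\{0\})\to1$. ∎

By Corollary 4.3, the barycentric method approximates the marginals of the same system with error $O(M^{-1/2})$, uniformly in time.

## Appendix A. Proof of Theorem 3.2

We use the following criterion three times.

> **(C)** Suppose $U$ is finitely valued, $z$ minimizes $y\mapsto\mathbb E|U-y|^p$, and $\mathbb P(U=v)\,|v|^p\ge\mathbb E|U-z|^p$ for every value $v$ of $U$. Then $(U,z)$ is admissible.

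Indeed, fix $y$. If $|v|\le|v-y|$ for some value $v$, that value alone contributes enough to the right-hand side of (4). Otherwise, the right-hand side equals $\mathbb E|U-y|^p$.

**Part 1.** For an admissible pair, $|z|\le|U|+|U-z|\le2|U|$ almost surely. This gives the lower bound. The choice $U\equiv z$ gives the upper bound.

**Part 2.** By (4), the point $z$ of an admissible pair minimizes $\mathbb E|U-y|^p$. For $p=2$ and a Euclidean norm, this means $z=\mathbb EU$. Hence $|z|\le\|U\|_2$, and $L_2^*=1$.

Conversely, suppose $L_p^*=1$. We first show that $\mathbb EV=0$ whenever $V$ is finitely valued and $0$ minimizes $y\mapsto\mathbb E|V-y|^p$.

For a unit vector $z$ and small $\epsilon>0$, the pair $(z+\epsilon V,z)$ is admissible by (C). Thus

$$\mathbb E|z+\epsilon V|^p\ge1.$$

Suppose $v=\mathbb EV\ne0$. The points of differentiability of the norm are dense in the unit sphere, so we can choose such a point $z$ with $\big|z+v/|v|\big|<1$. The derivative $J$ of the norm at $z$ has dual norm one and satisfies $J(z)=1$. Hence $J(v)<0$. The derivative of $\mathbb E|z+\epsilon V|^p$ at $\epsilon=0$ is then $pJ(v)<0$, a contradiction.

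The rest is an argument of classical type for characterizing inner products (cf. [1]). Put $\Phi=|\cdot|^p/p$. We have shown that, for finite families with positive weights $\pi_i$,

$$\xi_i\in\partial\Phi(x_i)\ \text{ and }\ \sum_i\pi_i\xi_i=0\quad\Longrightarrow\quad\sum_i\pi_ix_i=0. \tag{20}$$

We have $\partial\Phi(-2x)=-2^{p-1}\partial\Phi(x)$. Applying (20) to $x\neq0$ and $-2x$, with weights $2^{p-1}$ and $1$, gives $2^{p-1}=2$. Thus $p=2$.

Now $\Phi$ is strictly convex and superlinear. So for every linear form $\xi$, there is a unique $x(\xi)$ with $\xi\in\partial\Phi(x(\xi))$. This map satisfies $x(a\xi)=a\,x(\xi)$ for all real $a$. Applying (20) to the forms $\xi$, $\xi'$ and $-\xi-\xi'$, with equal weights, shows that it is additive. The squared dual norm $|\xi|_*^2=\xi(x(\xi))$ is therefore a quadratic form. Hence the dual norm is Euclidean, and so is the norm itself.

**Part 3.** Let $|z|=1$, and let $U$ equal $z/2$ or $z$ with equal probabilities. This pair is admissible by (C), so $L_1^*\le3/4$.

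For the reverse inequality, take any admissible pair with $|z|=1$. Put $s=|U-z|$, and define

$$c=\frac{\langle z-U,z\rangle}{s}\quad\text{if }s>0,\qquad c=-1\quad\text{if }s=0.$$

The right derivative of $\epsilon\mapsto\mathbb E|U-(1-\epsilon)z|$ at zero is $-\mathbb Ec$. Since $z$ is a median, $\mathbb Ec\le0$. It therefore suffices to prove that $|U|\ge(3-c)/4$ almost surely. We use $|U|^2=1-2sc+s^2$ and distinguish three cases.

- If $c\le0$, then $|U|\ge1\ge(3-c)/4$.
- If $0<c\le1/\sqrt2$, then $|U|\ge\sqrt{1-c^2}\ge(3-c)/4$. The last inequality holds at both endpoints, and hence throughout by concavity.
- If $c>1/\sqrt2$, the condition $|U|\ge s$ gives $s\le1/(2c)<c$. The function $1-2sc+s^2$ decreases in $s$ on this range, so $|U|\ge1/(2c)$. This is at least $(3-c)/4$, because $(1-c)(2-c)\ge0$.

**Part 4.** Fix a unit vector $z$ and numbers $a\in(0,1/2)$ and $b>0$. Let $U$ equal $(1-a)z$ with probability $\tau a^{1-p}$ and $(1+b)z$ with probability $\tau b^{1-p}$, where $\tau$ is the normalizing constant.

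The distances from any point to these two values add up to at least $a+b$. Minimizing over the two distances shows that $z$ minimizes $\mathbb E|U-y|^p$, with value $\tau(a+b)$.

The two values contribute $\tau a\big((1-a)/a\big)^p$ and $\tau b^{1-p}(1+b)^p\ge\tau(1+b)$ to $\mathbb E|U|^p$. For large $p$, both exceed $\tau(a+b)$, so the pair is admissible by (C). Since $\tau\le a^{p-1}$,

$$\|U\|_p^p\le(1-a)^p+\frac ba\Big(\frac{a(1+b)}b\Big)^p.$$

Consequently,

$$\limsup_{p\to\infty}L_p^*\le\max\big(1-a,\ a(1+1/b)\big).$$

Letting $a\uparrow1/2$ and $b\to\infty$, and using Part 1, completes the proof. ∎
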